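\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Ergodic Theorem for Weighted Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted ensemble estimates steady state averages of a Markov chain from weighted
particles that are repeatedly resampled. Aristoff proved, by way of exact variance
formulas, that its time averages converge almost surely when the chain is uniformly
ergodic. We give a proof of this theorem that takes under a page, computes no
variance, and uses no limit theorem beyond the Borel--Cantelli lemma. The argument
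adapts Breiman's strong law for Markov chains: the time-averaged ensemble is
asymptotically invariant under the Markov kernel, whether or not that kernel is
ergodic.

\medskip\noindent
{\em Keywords:} weighted ensemble, interacting particle system, ergodic theorem,
resampling, steady state.

\noindent
{\em 2020 Mathematics Subject Classification:} 65C05; 65C35, 65C40.
\end{abstract}

\section{Introduction}

Weighted ensemble was introduced by Huber and Kim~\cite{HK} to simulate rare events
in molecular systems. It runs several weighted copies of a Markov chain. Between
steps of the chain, it sorts the copies into {\em bins} and resamples within each
bin, so that the user can concentrate effort on important regions without creating
bias~\cite{ZJZ,A18}. Reaction rates and other steady state quantities are then
estimated by averaging the weighted particles over a long time;
see~\cite{review} for a survey.

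Aristoff~\cite{A22} proved that these time averages converge almost surely, for any
fixed number of particles and any choice of bins, if the chain is uniformly ergodic.
His proof goes through exact formulas for their variance. Webber, Aristoff and
Simpson~\cite{WAS} extended the convergence to $V$-uniformly ergodic chains, and
showed that it requires the total weight to stay equal to one.

Our contribution is a shorter and more elementary proof of Aristoff's theorem, with
the same hypothesis and conclusion. We first show that, for every kernel $K$ and
every bounded $g$, the time averages of $g$ and $Kg$ differ by a quantity that tends
to zero. An observable $f$ can therefore be exchanged for $K^mf$, which is nearly
constant when $m$ is large.

The tools are classical. For a single Markov chain, this exchange is the idea of
Breiman's strong law~\cite{Breiman}. The exponential estimate we use is a crude form
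of the inequality of Hoeffding and Azuma~\cite{Hoeffding,Azuma}, and the one-step
mean of the ensemble is known from~\cite{A18,A22}. What we add is the observation
that Breiman's argument needs no Markov chain, only random probability measures
whose conditional means evolve by $K$. It thus applies directly to the weighted
particles, however they interact.

Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:results} states the
invariance property (Theorem~\ref{thm:inv}) and the ergodic theorem
(Theorem~\ref{thm:erg}), and Section~\ref{sec:compare} compares our route with
earlier ones. The complete proof occupies
Sections~\ref{sec:mean}--\ref{sec:erg}.

\section{Description of the method}\label{sec:method}

We work in the setting of~\cite{A22}. Let $K$ be a Markov kernel on a measurable
space, and write $Kg(\xi)=\int g(\xi')\,K(\xi,d\xi')$. At time $t$ there are $N$
particles $\xi_t^1,\ldots,\xi_t^N$, called {\em parents}, with positive weights
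$\omega_t^1,\ldots,\omega_t^N$.

\begin{algorithm}\label{alg}
Start from arbitrary, possibly random, particles with positive weights of sum $1$.
For $t=0,1,2,\ldots$, do the following.

\smallskip\noindent{\em Selection step}
\begin{enumerate}
\item Split the indices $1,\ldots,N$ into nonempty bins $u$, and choose integers
$N_t(u)\ge1$ of sum $N$. Put $\omega_t(u)=\sum_{i\in u}\omega_t^i$.
\item Independently in each bin $u$, draw $N_t(u)$ {\em children} with replacement.
Each draw is a copy of $\xi_t^i$, $i\in u$, with probability
$\omega_t^i/\omega_t(u)$, and receives the weight $\omega_t(u)/N_t(u)$.
\end{enumerate}

\noindent{\em Mutation step}
\begin{enumerate}
\item[3.] Move the children independently by one step of $K$, leaving their weights
unchanged. The results are the parents and weights at time $t+1$.
\end{enumerate}
\end{algorithm}

The choices in Step~1 may depend on the whole past. We let $\F_t$ be the
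$\sigma$-algebra of the history up to and including Step~1 at time $t$. The law in
Step~2 is conditional on $\F_t$, and the law in Step~3 is conditional on $\F_t$ and
the outcome of Step~2.

The {\em ensemble} and the {\em time-averaged ensemble} are
\[
\eta_t=\sum_{i=1}^N\omega_t^i\,\delta_{\xi_t^i},
\qquad
\theta_T=\frac1T\sum_{t=0}^{T-1}\eta_t .
\]
The children of bin $u$ have total weight $\omega_t(u)$, the same as their parents.
Hence $\eta_t$ and $\theta_T$ are probability measures. We write
$\eta(g)=\int g\,d\eta$ and $\|g\|=\sup|g|$.

\section{Main results}\label{sec:results}

\subsection{Asymptotic invariance}

Our first result holds for every kernel $K$.

\begin{theorem}[Asymptotic invariance]\label{thm:inv}
For each bounded measurable $g$, almost surely,
\[
\lim_{T\to\infty}\theta_T(g-Kg)=0 .
\]
\end{theorem}

\subsection{Ergodic theorem}

To identify the limit of $\theta_T$, we impose the uniform ergodicity hypothesis
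of~\cite{A22}.

\begin{assumption}\label{A}
For some probability measure $\mu$ and constants $c>0$ and $0\le\lambda<1$, we have
$\|K^t(\xi,\cdot)-\mu\|_{TV}\le c\lambda^t$ for every $\xi$ and every $t\ge0$.
\end{assumption}

\begin{theorem}[Ergodic theorem~\cite{A22}]\label{thm:erg}
Under Assumption~\ref{A}, for each bounded measurable $f$, almost surely,
\[
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^N\omega_t^if(\xi_t^i)
=\int f\,d\mu .
\]
\end{theorem}

In our notation, the claim is that $\theta_T(f)\to\mu(f)$.

\section{Comparison to earlier proofs}\label{sec:compare}

The proof in~\cite{A22} has six stages:
\begin{enumerate}
\item[(i)] one-step means for selection and for mutation;
\item[(ii)] unbiasedness at all times, which gives the limit of $\E[\theta_T(f)]$;
\item[(iii)] for each horizon $T$, an explicit Doob martingale and its variance
decomposition;
\item[(iv)] evaluation of the selection and mutation variances;
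\item[(v)] the bound $\operatorname{Var}\theta_T(f)=O(1/T)$, from summing the mixing
estimate over all lags;
\item[(vi)] almost sure convergence along the squares, and interpolation between them.
\end{enumerate}
We keep (i), as a single identity, and replace (ii)--(vi) by a telescoping sum and
one tail estimate.

The saving is not just the omission of exact formulas. One could replace
(iii)--(iv) by a bound on covariances, but that would leave multistep means, the sum
over lags, and the passage from second moments to almost sure convergence. All three
disappear here, because we center each term at its conditional mean {\em one} step
earlier. This gives one martingale for all horizons, with increments that are bounded
for any $K$. Assumption~\ref{A} enters only in a final deterministic inequality. In
particular, we do not solve the Poisson equation, which is used to describe the
asymptotic variance in~\cite{AZ,WAS}.

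The convergence theorem of~\cite[Theorem~2.1]{WAS} allows unbounded observables. We
have not compared our argument line by line with the proof given there. Instead,
Remark~\ref{rmk:V} shows that our telescoping sum yields that convergence statement
for Algorithm~\ref{alg} in one further paragraph.

Our proof does not recover the variance formulas of~\cite{A22}, which remain the
tool for choosing bins and for comparing with direct Monte Carlo.

\section{Derivations}\label{sec:derivations}

\subsection{One-step mean}\label{sec:mean}

\begin{lemma}\label{lem}
For bounded measurable $g$ and $t\ge0$, we have
$\E[\eta_{t+1}(g)\mid\F_t]=\eta_t(Kg)$.
\end{lemma}

\begin{proof}
Given $\F_t$, a parent $\xi_t^i$ in bin $u$ has on average
$N_t(u)\omega_t^i/\omega_t(u)$ children. Each has weight $\omega_t(u)/N_t(u)$ and,
given the selection, moves to a point with law $K(\xi_t^i,\cdot)$. So
\[
\E[\eta_{t+1}(g)\mid\F_t]
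=\sum_u\sum_{i\in u}\frac{N_t(u)\omega_t^i}{\omega_t(u)}\cdot
\frac{\omega_t(u)}{N_t(u)}\,Kg(\xi_t^i)=\eta_t(Kg).\qedhere
\]
\end{proof}

\subsection{Proof of asymptotic invariance}\label{sec:inv}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
By scaling, assume $\|g\|\le1/2$. Put $d_t=\eta_{t+1}(g)-\eta_t(Kg)$ and
\begin{equation}\label{eq:tel}
M_T=\sum_{t=0}^{T-1}d_t=T\,\theta_T(g-Kg)+\eta_T(g)-\eta_0(g).
\end{equation}
Since $|\eta_T(g)-\eta_0(g)|\le1$, it suffices to show that $M_T/T\to0$ almost surely.

We have $|d_t|\le1$, and $\E[d_t\mid\F_t]=0$ by Lemma~\ref{lem}. As
$e^x\le1+x+x^2$ on $[-1,1]$, it follows that
$\E[e^{ad_t}\mid\F_t]\le1+a^2\le e^{a^2}$ for $|a|\le1$. Because $M_t$ is
$\F_t$-measurable, induction gives $\E[e^{aM_T}]\le e^{a^2T}$. For
$0<\varepsilon\le1$, Markov's inequality with $a=\pm\varepsilon/2$ yields
\begin{equation}\label{eq:tail}
\Prob(|M_T|\ge\varepsilon T)\le2e^{-\varepsilon^2T/4}.
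\end{equation}
This is summable in $T$, so $M_T/T\to0$ almost surely by the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of the ergodic theorem}\label{sec:erg}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
Theorem~\ref{thm:inv} with $g=f+Kf+\cdots+K^{m-1}f$ shows that, almost surely,
$\theta_T(f)-\theta_T(K^mf)\to0$ for every $m\ge1$. Since $\theta_T$ is a probability
measure,
\[
\limsup_{T\to\infty}|\theta_T(f)-\mu(f)|
=\limsup_{T\to\infty}|\theta_T(K^mf)-\mu(f)|
\le\|K^mf-\mu(f)\|\le2c\lambda^m\|f\|.
\]
Let $m\to\infty$.
\end{proof}

\subsection{Remarks on the proof}

The proof is complete; the remarks below record what else it gives.

\begin{remark}[Weaker hypotheses]
We used only Lemma~\ref{lem} and the fact that $\eta_t$ is an $\F_t$-measurable
probability measure. So the number of particles may vary, the mutations may be
correlated, and the resampling may be any unbiased scheme that conserves the total
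weight. The last freedom was already noted in~\cite{A22,WAS}.

No rate of mixing is needed either. Put $A_mf=\frac1m\sum_{s=0}^{m-1}K^sf$.
Theorem~\ref{thm:inv} gives $\theta_T(f)-\theta_T(A_mf)\to0$, and so
\[
\limsup_{T\to\infty}|\theta_T(f)-\mu(f)|\le\inf_{m\ge1}\|A_mf-\mu(f)\|
\qquad\text{almost surely},
\]
for any kernel $K$ and probability measure $\mu$. The ergodic theorem therefore holds
whenever $A_mf\to\mu(f)$ uniformly. This includes every irreducible chain on a finite
set, periodic or not.
\end{remark}

\begin{remark}[Exponential concentration]
Let Assumption~\ref{A} hold, let $f\ne0$, and put $H=2c\|f\|/(1-\lambda)$. The series
\begin{equation}\label{eq:h}
h=\sum_{t\ge0}\bigl(K^tf-\mu(f)\bigr)
\end{equation}
converges uniformly, with $\|h\|\le H$ and $h-Kh=f-\mu(f)$. Taking $g=h/(2H)$ in
\eqref{eq:tel} and~\eqref{eq:tail} gives
\[
\Prob\Bigl(|\theta_T(f)-\mu(f)|\ge2H(\varepsilon+1/T)\Bigr)
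\le2e^{-\varepsilon^2T/4},\qquad0<\varepsilon\le1,\quad T\ge1,
\]
whatever the bins and the number of particles. For a single chain, a bound of this
kind is due to Glynn and Ormoneit~\cite{GO}.
\end{remark}

\begin{remark}[Unbounded observables]\label{rmk:V}
Replace Assumption~\ref{A} by the hypothesis of~\cite{WAS}, restricted to the
absorbing set where $V$ is finite. That is, suppose $V\ge1$ is finite,
$\mu(V)<\infty$, and for some $R>0$ and $0\le\rho<1$,
\[
\sup_{|g|\le V}|K^tg(\xi)-\mu(g)|\le R\rho^tV(\xi)
\qquad\text{for all $\xi$ and $t$}.
\]
Then $\theta_T(f)\to\mu(f)$ almost surely for every measurable $f$ with $f^2\le CV$,
where $C$ is a constant.

To see this, condition on the events $\{\eta_0(V)\le n\}\in\F_0$, so that we may
assume $\eta_0(V)$ is bounded. Lemma~\ref{lem} extends to nonnegative $g$ by monotone
convergence. Hence $\E[\eta_t(V)]=\E[\eta_0(K^tV)]\le\mu(V)+R\,\E[\eta_0(V)]$, and by
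linearity the lemma also holds for $|g|$ at most a multiple of $V$. The
Cauchy--Schwarz inequality for the measure $|K^t(\xi,\cdot)-\mu|$, whose mass is at
most $2$, gives $|K^tf-\mu(f)|^2\le2CR\rho^tV$. Thus~\eqref{eq:h} defines a solution
of $h-Kh=f-\mu(f)$ with $h^2$ at most a multiple of $V$. By Jensen's inequality,
$B=\sup_t\E[\eta_t(h)^2]$ is finite. Now take $g=h$ in~\eqref{eq:tel}. Since
$\sum_T\E[\eta_T(h)^2]/T^2<\infty$, we have $\eta_T(h)/T\to0$ almost surely. Since
$\E[d_t^2]\le B$, the partial sums of $\sum_td_t/(t+1)$ form a martingale bounded in
$L^2$. Such a martingale converges almost surely, and convergence of this series
implies $M_T/T\to0$ by Kronecker's lemma~\cite[Chapter~12]{Williams}. The claim
follows from~\eqref{eq:tel}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{A18} D.~Aristoff (2018). Analysis and optimization of weighted ensemble
sampling. {\em ESAIM Math. Model. Numer. Anal.} {\bf 52}, 1219--1238.

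\bibitem{A22} D.~Aristoff (2022). An ergodic theorem for the weighted ensemble
method. {\em J. Appl. Probab.} {\bf 59}, 152--166. arXiv:1906.00856.

\bibitem{review} D.~Aristoff, J.~Copperman, G.~Simpson, R.~J.~Webber and
D.~M.~Zuckerman (2023). Weighted ensemble: Recent mathematical developments.
{\em J. Chem. Phys.} {\bf 158}, 014108.

\bibitem{AZ} D.~Aristoff and D.~M.~Zuckerman (2020). Optimizing weighted ensemble
sampling of steady states. {\em Multiscale Model. Simul.} {\bf 18}, 646--673.

\bibitem{Azuma} K.~Azuma (1967). Weighted sums of certain dependent random
variables. {\em T\^ohoku Math. J.} {\bf 19}, 357--367.

\bibitem{Breiman} L.~Breiman (1960). The strong law of large numbers for a class of
Markov chains. {\em Ann. Math. Statist.} {\bf 31}, 801--803.

\bibitem{GO} P.~W.~Glynn and D.~Ormoneit (2002). Hoeffding's inequality for uniformly
ergodic Markov chains. {\em Statist. Probab. Lett.} {\bf 56}, 143--146.

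\bibitem{Hoeffding} W.~Hoeffding (1963). Probability inequalities for sums of bounded
random variables. {\em J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

\bibitem{HK} G.~A.~Huber and S.~Kim (1996). Weighted-ensemble Brownian dynamics
simulations for protein association reactions. {\em Biophys. J.} {\bf 70}, 97--110.

\bibitem{WAS} R.~J.~Webber, D.~Aristoff and G.~Simpson (2020). A splitting method to
reduce MCMC variance. arXiv:2011.13899.

\bibitem{Williams} D.~Williams (1991). {\em Probability with Martingales}. Cambridge
University Press.

\bibitem{ZJZ} B.~W.~Zhang, D.~Jasnow and D.~M.~Zuckerman (2010). The ``weighted
ensemble'' path sampling method is statistically exact for a broad class of
stochastic processes and binning procedures. {\em J. Chem. Phys.} {\bf 132}, 054107.

\end{thebibliography}

\end{document}
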